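# How many outliers can a variance estimator tolerate? A threshold at 23.9% in regression on many independent covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized cross validation (GCV) has been observed to estimate the variance of normal errors accurately even when most observations are outliers. This paper determines how much of that robustness any estimator can guarantee. The model is linear regression with $n$ observations, $d$ covariates and normal errors whose variance lies in a known compact range. A fraction $q$ of the means is shifted arbitrarily, in a way that may depend on the design.

Suppose that the design has centered i.i.d. entries with a finite fourth moment and no atom heavier than $1/2$. Then there is a threshold $q^*=0.239\ldots$ that does not depend on their distribution. For fixed $q<q^*$, the variance can be estimated consistently whenever $d/n$ is below a constant times $(q^*-q)^2$. For $q$ above and bounded away from $q^*$, the minimax error has exact order
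$$\min\Big\{1,\frac{1}{(1-q)^2\log(en/(d+1))}\Big\}$$
in probability. Consistency is then impossible for every positive limit of $d/n$. The upper bound in this rate holds for every design, and the lower bound allows dependence within the rows. Without covariates, consistency is possible if and only if $(1-q)\sqrt{\log n}\to\infty$.

**Keywords:** variance estimation; Generalized Cross Validation; sparsity; mean-shift outliers; breakdown point; minimax lower bound

## 1 Introduction

The subject of this paper is the estimation of the error variance when an unknown subset of the observations has a shifted mean. Every criterion that selects variables without being told the noise level has to deal with this problem. Jansen [15] showed that GCV for sparse variable selection acts as Mallows's $C_p$ with a built-in variance estimator. In his simulations that estimator stays accurate although a clear majority of the observations are outliers.

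Those simulations have no covariates, and the outliers measure ten standard deviations. This leaves two questions. How many outliers can be tolerated when their sizes are arbitrary? Does the robustness survive in a regression model?

Without covariates, the answer is that nearly all observations may be outliers. By Theorems 1 and 2, the fraction of clean observations only has to be large compared with $1/\sqrt{\log n}$, and this condition is necessary.

With covariates the answer changes abruptly. If their number is $o(n)$, every fixed fraction of outliers below 100% is still tolerated. If they are independent and their number is proportional to $n$, however small the proportion, the tolerable fraction is at most
$$
q^*=P\big(|Z|>\sqrt{2\log 2}\big)=0.2390\ldots,\qquad Z\sim N(0,1). \tag{1}
$$
This follows from Theorem 2, which applies to all estimators regardless of their computational cost. Theorem 3 shows that every fraction below $q^*$ is tolerated when the proportion is small enough.

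The number $q^*$ is known as the limit of one particular algorithm, $\ell_1$ regression with normal covariates [13, 16]. That limit depends on the distribution of the covariates and can be arbitrarily close to zero. The threshold found here is the same for all distributions that satisfy Assumption 2 below. In particular, the variance can be estimated in situations where $\ell_1$ regression fails even without noise.

Section 2 defines the problem and reviews earlier results. Sections 3 and 4 treat the two sides of the threshold. Section 5 relates the results to GCV and to $\ell_1$ regression, and Section 6 lists the conclusions and limitations. The proofs are in Section 7.

## 2 The minimax error of a variance estimator

Consider the mean-shift regression model [22]
$$
Y=Xb+\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n). \tag{2}
$$
The design $X\in\mathbb R^{n\times d}$ is known, with rows $x_i^T$ and $0\le d<n$. The vector $b$ is unrestricted, and $\beta$ has at most $qn$ nonzero entries. Observation $i$ is called *clean* if $\beta_i=0$, and we write $p=1-q$. In the notation of [15], the full design matrix is $K=[X\ \ I_n]$, and $d=0$ gives the signal-plus-noise model.

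For a given design, define
$$
R(X,q)=\inf_{\widehat\sigma^2}\ \sup_{b\in\mathbb R^d,\ \|\beta\|_0\le qn,\ 1\le\sigma^2\le 2}E\,|\widehat\sigma^2-\sigma^2|. \tag{3}
$$
Consistent estimation means that $R(X,q)\to0$. Estimators may use $q$. They may also be randomized, which by Jensen's inequality does not change (3).

When $X$ is random, the supremum is taken after $X$ has been drawn. The outliers may therefore depend on the design, but not on the errors. Since (3) depends only on the column space of $X$, all results persist under invertible linear transformations of the covariates.

The results are expressed through
$$
\ell=\log\frac{en}{d+1},\qquad \Psi=\min\Big\{1,\frac1{p^2\ell}\Big\}. \tag{4}
$$
The closest earlier results are the following.

- For $d=0$, Fourier estimators of the variance were studied by Cai and Jin [4] under smoothness conditions on the outliers. For arbitrary outliers and fixed $0<q<1/2$, the minimax error has order $1/\log n$ [9, 17]. Lower bounds for larger $q$, in a one-sided model with unknown location, appear in [5].
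- For normal covariates and small $d/n$, $\ell_1$ regression recovers $b$ stably when $q<q^*$ and can fail when $q>q^*$ [13, 16]. These results do not restrict other estimators.
- Estimation of $b$ under contamination that depends on the covariates is studied in [11]. The variance breakdown in [12] concerns the sampling variance of Huber's estimator of $b$, not the estimation of $\sigma^2$.
- Minimax rates for $\sigma^2$ in sparse regression with a random normal design are given in [23]. There the coefficient vector is fixed before the design is drawn.

## 3 Variance estimation above the threshold

The first result needs no assumption on the design.

**Theorem 1.** *There is an absolute constant $C$ such that $R(X,q)\le C\,\Psi$ for all $0\le d<n$, all $X\in\mathbb R^{n\times d}$ and all $0\le q<1$.*

**Proof.** See Section 7.2.

This bound behaves as if there were only $n/(d+1)$ observations, and it does not tend to zero when $d$ is proportional to $n$. The next theorem shows that above $q^*$ this loss cannot be avoided.

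**Assumption 1 (Spread rows).** *The rows of $X$ are i.i.d. copies of a vector $x\in\mathbb R^d$ with $E(x^T\theta)^4\le L$ for every unit vector $\theta$.*

**Theorem 2.** *For $0<\eta<1$ and $L\ge1$ there is a constant $c=c(\eta,L)>0$ with the following properties.*

*(a) If $d\le\sqrt n$ and $\eta\le q<1$, then $R(X,q)\ge c\,\Psi$ for every $X$.*

*(b) If Assumption 1 holds and*
$$
q^*+P(\|x\|^2<d/L)+\eta\le q<1, \tag{5}
$$
*then $R(X,q)\ge c\,\Psi$ with probability at least $1-\eta$.*

**Proof.** See Section 7.3.

Part (b) can be understood as follows. When $b$ is drawn from a normal distribution, each $x_i^Tb$ is normal, whatever the distribution of the rows. The largest 23.9% of the absolute values of a normal variable carry exactly half of its absolute mean. Declaring these observations outliers and moving their means to the other side of zero is just enough to make $E(x_i^Tb\mid x_i,Y_i)=0$.

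At a low signal level, the vector $b$ then leaves almost no trace in the data. The clean means $x_i^Tb$ appear to be drawn from a continuous distribution. A few further outliers give that distribution a normal component, which cannot be told apart from additional noise.

Two ingredients of the proof come from elsewhere. Cancellation of low frequencies is the standard device for lower bounds when $d=0$ [4, 17]. The role of a vanishing conditional mean is familiar from phase retrieval and single-index models [19, 10].

## 4 Variance estimation below the threshold

**Assumption 2 (Independent covariates).** *The entries of $X$ are i.i.d. from a fixed distribution with mean zero, variance one, a finite fourth moment, and no atom of mass larger than $1/2$.*

This covers random signs and, after standardization, every continuous distribution with a finite fourth moment.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, under Assumption 2, for fixed $q<q^*$ and $d\le c_0(q^*-q)^2n$, we have $R(X,q)\to0$ in probability as $n\to\infty$.*

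**Proof.** See Sections 7.4 to 7.6.

**Corollary 1.** *Let Assumption 2 hold and let $n\to\infty$.*

*(a) Suppose that $\liminf q>q^*$, where $q<1$ and $d<n$ may depend on $n$. Then $R(X,q)/\Psi$ and $\Psi/R(X,q)$ are bounded in probability. In particular, $R(X,q)\to0$ in probability if and only if $p^2\ell\to\infty$.*

*(b) For $0\le\rho<1$, let $q(\rho)$ be the supremum of the fixed values $q$ for which $R(X,q)\to0$ in probability whenever $d/n\to\rho$. Then $q(0)=1$, while*
$$
q^*-\sqrt{\rho/c_0}\le q(\rho)\le q^*\qquad(0<\rho<1).
$$

**Proof.** Assumption 1 holds with $L=\max(3,EX_{11}^4)$, and $P(\|x\|^2<d/L)\to0$ as $d\to\infty$. Apply Theorem 2(a) if $d\le\sqrt n$ and Theorem 2(b) otherwise, with $\eta$ arbitrarily small. Together with Theorem 1 this proves (a), the value of $q(0)$, and the upper bound on $q(\rho)$. The lower bound is Theorem 3. □

**Remark 1.** When $d/n\to\rho>0$, the vector $b$ cannot be estimated consistently, even without outliers. The estimator behind Theorem 3 therefore does not work with fitted residuals. It estimates how sparse the residuals of an iterative robust fit *would be* if the data had no noise. This single number turns out to be estimable, although the residuals themselves are not.

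## 5 Illustrations and comparisons

### 5.1 The variance estimator inside GCV

A short calculation accounts for the robustness observed in [15]. Take $d=0$, $\sigma=1$ and $0<q<1$, and let the outliers tend to infinity. For soft thresholding at $\lambda$, the expected mean squared residual and the relative residual degrees of freedom become
$$
A(\lambda)=q\lambda^2+pE\min(Z^2,\lambda^2),\qquad D(\lambda)=pP(|Z|<\lambda).
$$
The population GCV curve is $A/D^2$, which is Huber's asymptotic variance under contamination [14]. The associated variance estimate is $A/D$.

Put $B=\lambda(1-D)-D'$. Then
$$
A=D+\lambda B,\qquad (A/D^2)'=2B\,(D-\lambda D')/D^3 .
$$
We have $D>\lambda D'$ for $\lambda>0$, $B(0)<0$ and $B'=1-D\ge q$. Hence the curve has a unique minimum, where $B=0$ and therefore $A/D=1$.

At the population level, GCV thus returns the exact variance for every fraction of infinitely large outliers. The outliers that limit its robustness, and that of every other method, are of moderate size. Since $\sigma^2$ is the prediction error of the saturated fit $\widehat y=Y$, Theorem 2 also limits the accuracy with which any criterion can estimate the whole prediction error curve without knowing $\sigma^2$.

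### 5.2 Comparison with $\ell_1$ regression

Let $S$ index the $qn$ largest absolute entries of the first column $X_1$. Take $b=(1,0,\ldots,0)^T$ and $\beta=-(X_1)_S$. If $S$ carries more than half of $\|X_1\|_1$, then even without noise the zero vector has a smaller $\ell_1$ residual than $b$.

For Laplace entries this happens once $q>0.187$. For symmetrized lognormal entries with a large shape parameter, it happens at arbitrarily small $q$. In both cases Theorem 3 applies up to $q^*$.

Conversely, Theorem 2 does not reflect a lack of identifiability of $b$. For continuous entries, noise-free data determine $b$ whenever $2qn\le n-d$.

### 5.3 A design without the threshold

Some condition like Assumption 1 is needed. Consider a one-way layout with $d$ groups of a fixed even size, and pair the observations at random within each group. The normalized differences follow the signal-plus-noise model with the same variance.

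By the Cauchy–Schwarz inequality, the expected number of clean pairs is at least $(p^2n-d)/2$. This number is a sum of independent bounded terms. For fixed $p^2>d/n$, Theorem 1 applied to the differences therefore gives an error of order at most $1/\log n$. The number of covariates alone does not cause the threshold.

## 6 Summary and concluding remarks

Tolerance of a majority of mean-shift outliers is possible, uniformly in their sizes, as long as $d=o(n)$. With independent covariates, it is lost as soon as $d$ is proportional to $n$. The tolerable fraction then tends to 23.9% as the proportion tends to zero, for every distribution in Assumption 2. Above this threshold, the minimax error is determined up to constants.

The results assume normal errors and a known compact range for the variance. They do not determine $q(\rho)$ exactly at a fixed $\rho>0$. Theorem 3 gives no rate of convergence, and its estimator is not meant for practical use.

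## 7 Proofs of Theorems 1, 2 and 3

### 7.1 Notation and standard tools

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\varphi_s$ is the $N(0,s^2)$ density, and $\varphi=\varphi_1$.

We use Gaussian concentration, symmetrization, contraction and the Efron–Stein inequality [3]. We also use the Vapnik–Chervonenkis (VC) bound: for $n$ independent points and a class of sets of VC dimension $V$, the expected uniform deviation of the empirical frequencies is at most $C\sqrt{V/n}$. In the following further facts, $g$ is a standard normal vector.

**(F1)** For smooth $F$, $\ Ee^{F(g)-EF(g)}\le E\exp(\pi^2\|\nabla F(g)\|^2/8)$ [21].

**(F2)** Let $Z,Z'$ be jointly standard normal with correlation $\varrho$, and let $f$ be orthogonal to the polynomials of degree less than $j$. Then $|Ef(Z)\tilde f(Z')|\le|\varrho|^j\|f\|_{L^2}\|\tilde f\|_{L^2}$. This follows from the Hermite expansion.

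**(F3)** For Lipschitz $F,G$, $\ \mathrm{cov}(F(g),G(g))=\int_0^1E[\nabla F(g)^T\nabla G(g_\varrho)]\,d\varrho$, where $g_\varrho$ is a copy of $g$ with correlation $\varrho$ [6].

**(F4)** Under Assumption 2, for unit $b$, the Kolmogorov and Wasserstein distances between $x^Tb$ and $N(0,1)$ are at most $C\,E|X_{11}|^3\,\|b\|_\infty$ [7].

**(F5)** For centered i.i.d. entries with variance $v$ and a finite fourth moment, $\|X\|/\sqrt n\to\sqrt v(1+\sqrt\rho)$ in probability when $d/n\to\rho$ [24].

**(F6)** A convex $K$-Lipschitz function of independent variables in $[-B,B]$ deviates from its median by more than $u$ with probability at most $4\exp(-cu^2/(KB)^2)$. This is Talagrand's inequality [3].

### 7.2 Proof of Theorem 1

Put $\Omega^2=\ell/8$ and, for real $v$,
$$
f_v(z)=\int_{-1}^1(1-|\omega|)\,e^{v\Omega^2\omega^2/2}\cos(\Omega\omega z)\,d\omega .
$$
Then $Ef_v(z+\sigma Z)=f_{v-\sigma^2}(z)$, and $f_0$ is a nonnegative Fejér kernel. For $u>0$ it follows that
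$$
0\le f_{-u}\le\frac{\sqrt{2\pi}}{\Omega\sqrt u},\qquad f_{-u}(0)\ge e^{-u\Omega^2/2}. \tag{6}
$$
Take the grid in $[1,2]$ that starts at $1$ and has spacing $1/\ell$. Let $\widehat\sigma^2$ be the smallest grid point $v$ with
$$
\sup_{b'}\frac1n\sum_if_v(Y_i-x_i^Tb')\ge\frac p2, \tag{7}
$$
and let $\widehat\sigma^2=2$ if there is none.

The $L^1$ norm of a Fourier transform is at most a constant times the $H^1$ norm of the transformed function. Hence $\|f_v'\|_{L^1}\le C(1+\Omega^2)e^{\Omega^2}$ for $1\le v\le2$.

Write $f_v(z)=\int f_v'(u)1\{z\ge u\}\,du$ and apply the VC bound to the half-spaces $\{(x,y):y-x^Tb'\ge u\}$. The deviation of the averages in (7) from their means, maximized over $b'$ and over the grid, has expectation at most
$$
C\ell^2e^{\ell/8}\sqrt{(d+1)/n}\le C/\ell .
$$
Except with probability $C/(p\ell)$, all these deviations are therefore smaller than $p/4$. Suppose that this is so.

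At the largest grid point $v\le\sigma^2$ and at $b'=b$, the mean is at least $3p/4$ by (6), so (7) holds. If $v\le\sigma^2-C/(p^2\ell)$ with $C$ large, then by (6) the mean is at most $p/4$ for every $b'$, so (7) fails. Hence $|\widehat\sigma^2-\sigma^2|\le C/(p^2\ell)$. As the error never exceeds one, the theorem follows. □

### 7.3 Proof of Theorem 2

Constants in this section depend only on $\eta$ and $L$. We may assume that $n$ is large, because for bounded $n$ the choices $b=0$, $\beta=0$, $\sigma^2\in\{1,2\}$ give a constant lower bound. Steps 1 to 5 prove (b) for $d>\sqrt n$. Step 6 proves (a), which covers the remaining case of (b). Put $\eta_1=\eta/4$.

**Step 1: a balanced kernel.** Let $t^*=\sqrt{2\log2}$, so that $E[|Z|;|Z|>t^*]=E|Z|/2$. Smooth the indicator of $[-t^*,t^*]$ and adjust its end points slightly. This gives a smooth, even, compactly supported function $\iota:\mathbb R\to[0,1]$, equal to one near zero, with
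$$
E\iota(Z)\ge1-q^*-\eta_1,\qquad E|Z|\iota(Z)=E|Z|(1-\iota(Z)). \tag{8}
$$
Let $B_\pm$ be the probability density proportional to $|u|\iota(u)\varphi(u)$ on $\pm u>0$. With $\delta_t$ the point mass at $t$, define the probability measures
$$
S_t=\iota(t)\,\delta_t+(1-\iota(t))\,B_{-\operatorname{sign}t}.
$$
The mixture $\bar S=ES_Z$ has a compactly supported Lipschitz density.

In the signed measure $E[ZS_Z]$, the point masses contribute the density $u\iota(u)\varphi(u)$. By (8), the other term contributes exactly its negative. Hence
$$
E[ZS_Z]=0. \tag{9}
$$

For a row $x\ne0$ put $r=\|x\|/\sqrt d$ and $e=x/\|x\|$. Call the row *regular* if $1/L\le r^2\le\sqrt L/\eta_1$. Since $Er^2\le\sqrt L$, (5) and (8) give
$$
E\iota(Z)\,P(x\text{ regular})\ge p+\eta/2. \tag{10}
$$
Assumption 1 gives, for unit $\theta$,
$$
E[(e^T\theta)^4;\ x\text{ regular}]\le L^3/d^2. \tag{11}
$$
Let $S_{t,r}$ and $\bar S_r$ be the images of $S_t$ and $\bar S$ under multiplication by $r$. For regular rows they are supported in a fixed compact interval $J$, and the densities $\bar S_r$ are uniformly bounded and uniformly Lipschitz.

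**Step 2: two priors.** Let $k$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$. Put
$$
k_\Omega(u)=\Omega k(\Omega u),\qquad h_\Omega(u)=\frac{\Omega}{\pi(1+\Omega^2u^2)} .
$$
As $|(\log h_\Omega)'|\le\Omega$, Jensen's inequality gives $h_\Omega*\varphi_\tau\ge e^{-\Omega\tau}h_\Omega$.

We choose numbers $w,\Omega,\tau$ and densities $G_r^0$ and $G_r^1=G_r^0*\varphi_\tau$ such that, for regular rows and all $t$,
$$
G_r^j\ge w\bar S_r+w\,|(S_{t,r}-\bar S_r)*k_\Omega|,\qquad j=0,1. \tag{12}
$$
There are two ways to do this.

*Regime I.* Take $w=1-\eta_1$ and $G_r^0=w\bar S_r+\eta_1h_\Omega$, with $\Omega,\tau\le1/2$. Both $S_{t,r}$ and $\bar S_r$ are probability measures on $J$, so the mean value theorem gives $|(S_{t,r}-\bar S_r)*k_\Omega|\le C\Omega h_\Omega$. Also $\bar S_r*\varphi_\tau\ge\bar S_r-C\tau1_J$. Thus (12) holds if first $\Omega$ and then $\tau$ are chosen as small constants.

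*Regime II.* Take $\Omega\ge1$, $\tau=1$ and $G_r^0=h_1$. The right side of (12) is at most $Cw\Omega h_1$. Thus (12) holds with $w=c_1/\Omega$, for a small constant $c_1$.

If $p\le c_1\eta/4$, use Regime II with $\Omega=\min\{c_1\eta/(4p),\sqrt\ell\}$. Otherwise use Regime I. With $C_1\ge1$ to be chosen, put
$$
s^2=C_1\ell/\Omega^2,\qquad s_0^2=s^2+\tau^2,\qquad s_1^2=s^2 .
$$
In both regimes,
$$
\Omega\ge c,\qquad s\ge1\ge\tau,\qquad w\ge c/\sqrt\ell,\qquad \tau^2/s^2\ge c\,\Psi/C_1. \tag{13}
$$
Define
$$
Q^j_{t,r}=G^j_r+w\,(S_{t,r}-\bar S_r)*(\delta_0-k_\Omega). \tag{14}
$$
This measure has total mass one, and it is nonnegative by (12). It has an atom of mass $w\iota(t)$ at $rt$.

Under hypothesis $j\in\{0,1\}$, draw $\gamma\sim N(0,I_d)$ independently of $X$ and set $b=\gamma/\sqrt d$. Then $x_i^Tb=r_it_i$, where $t_i=e_i^T\gamma$. Given $X$ and $\gamma$, draw independent means $\mu_i\sim Q^j_{t_i,r_i}$ for the regular rows. For the other rows, draw $\mu_i$ from $h_1$ if $j=0$ and from $h_1*\varphi_\tau$ if $j=1$. Put $\beta=\mu-Xb$ and add errors of variance $s_j^2$.

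**Step 3: the density of one observation.** For a regular row, $g_r=G_r^j*\varphi_{s_j}$ does not depend on $j$. Since $G_r^0\ge ch_1$, Jensen's inequality gives
$$
g_r(y)\ge\frac{c}{s^2(1+y^2)}. \tag{15}
$$
Let $\chi_j=\varphi_{s_j}-k_\Omega*\varphi_{s_j}$. Its Fourier transform vanishes on $[-\Omega,\Omega]$. For $m\le2$, the Fourier transform of $\chi_j^{(m)}$ and its second derivative are bounded outside that interval by $C(1+s_j|\omega|)^6e^{-s_j^2\omega^2/2}$. Fourier inversion yields
$$
(1+y^2)\,|\chi_j^{(m)}(y)|\le Ce^{-s^2\Omega^2/4},\qquad m=0,1,2. \tag{16}
$$
Given $x_i=x$ and $t_i=t$, the density of $Y_i$ is $g_r(y)(1+\zeta_x(t,y))$, where
$$
\zeta_x(t,y)=w\,\frac{[(S_{t,r}-\bar S_r)*\chi_j](y)}{g_r(y)} .
$$
For the other rows, the density of $Y_i$ depends on neither $j$ nor $\gamma$. We denote it by $g_r$ as well and set $\zeta_x=0$.

By (15), (16) and the properties of $\iota$,
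$$
|\partial_t^m\zeta_x(t,y)|\le\alpha:=Ce^{-C_1\ell/5},\qquad m=0,1,2, \tag{17}
$$
with $C$ independent of $C_1$. By the definition of $\bar S$ and by (9),
$$
E\zeta_x(Z,y)=E[Z\zeta_x(Z,y)]=0. \tag{18}
$$

**Step 4: the joint distribution.** Let $P_j$ be the law of $(X,Y)$ under hypothesis $j$. Let $P_*$ be the law under which, given $X$, the $Y_i$ are independent with densities $g_{r_i}$. With $\gamma'$ an independent copy of $\gamma$, independence of the rows gives
$$
1+\chi^2(P_j\,\|\,P_*)=E\big(1+F(\gamma,\gamma')/n\big)^n\le Ee^{F(\gamma,\gamma')},
$$
where
$$
F(\gamma,\gamma')=n\,E_{x,y}\big[\zeta_x(e^T\gamma,y)\,\zeta_x(e^T\gamma',y)\big]
$$
and $(x,y)$ is one observation from $P_*$. By (18), $EF=0$. By (11) and (17), at every point,
$$
\|\nabla^2F\|\le\Lambda:=2L^{3/2}\alpha^2n/d .
$$

To bound the gradient, let $(\tilde x,\tilde y)$ be an independent copy of $(x,y)$. Abbreviate $\zeta=\zeta_x(\cdot,y)$ and $\tilde\zeta=\zeta_{\tilde x}(\cdot,\tilde y)$. Then
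$$
E\|\nabla_\gamma F\|^2=n^2E\Big[e^T\tilde e\cdot E_\gamma\big(\zeta'(e^T\gamma)\tilde\zeta'(\tilde e^T\gamma)\big)\cdot E_{\gamma'}\big(\zeta(e^T\gamma')\tilde\zeta(\tilde e^T\gamma')\big)\Big].
$$
By (18), $\zeta$ is orthogonal to the affine functions and $\zeta'$ has mean zero. By (F2), the expression in square brackets is at most $\alpha^4(e^T\tilde e)^4$. It vanishes unless both rows are regular. With (11), and the same bound for $\gamma'$, we obtain $E\|\nabla F\|^2\le\Lambda^2$.

Thus $\|\nabla F\|$ is $\Lambda$-Lipschitz and has mean at most $\Lambda$. Gaussian concentration and (F1) give $Ee^F\le1+C\Lambda^2$ for small $\Lambda$.

Since $n/d\le e^\ell$ and $\ell\ge1$, a large constant $C_1$ makes $\Lambda$ as small as we wish. Both $P_0$ and $P_1$ are then close to $P_*$. Fix $C_1$ so that their total variation distance is at most $\eta/4$.

**Step 5: conclusion.** Given $\gamma$, the events $\{\beta_i=0\}$ are independent, each with probability $w\,m(\gamma)$, where
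$$
m(\gamma)=E_x[\iota(e^T\gamma);\ x\text{ regular}].
$$
By (F2) and (11), $\operatorname{var}m(\gamma)\le C/\sqrt d$. By (10) and the choice of $w$, in both regimes $wEm(\gamma)\ge p+w\eta/4$. Chebyshev's inequality gives
$$
P(\|\beta\|_0>qn)\le C\big(1/(wn)+1/\sqrt d\big),
$$
which tends to zero by (13) and $d>\sqrt n$.

Given $X$, add the total variation distance between the two laws of $Y$ to the two prior probabilities of $\{\|\beta\|_0>qn\}$. This sum has expectation at most $\eta/2$. With probability at least $1-\eta$, it is therefore at most $1/2$.

For such $X$, condition both priors on $\|\beta\|_0\le qn$ and divide the data by $s$. We obtain two priors on the parameter space of (3), with variances $1$ and $1+\tau^2/s^2$. The resulting laws of $Y$ are within total variation $1/2$. Le Cam's two-point inequality and (13) give
$$
R(X,q)\ge\frac{\tau^2}{4s^2}\ge c\,\Psi .
$$

**Step 6: part (a).** Take $b=0$ and draw the $\beta_i$ independently from
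$$
Q^j=G^j+w(\delta_0-k_\Omega),\qquad G^1=G^0*\varphi_\tau .
$$
Here $G^0=wk_\Omega+\eta_1h_\Omega$ in Regime I, and $G^0=h_1$ in Regime II.

In the first regime $|k_\Omega*\varphi_\tau-k_\Omega|\le C\tau h_\Omega$, and in the second $w|k_\Omega|\le Cc_1h_1$. After decreasing $\tau$ in the first regime and $c_1$ in the second if necessary, both $Q^j$ are probability measures with $Q^j\ge w\delta_0+ch_1$.

The two densities $Q^j*\varphi_{s_j}$ satisfy (15), and their difference is $w(\chi_0-\chi_1)$. By (16), their ratio is within $C\alpha$ of one. The $\chi^2$ divergence between the product measures is thus at most $e^{Cn\alpha^2}-1$. This is small for large $C_1$, because $n\le e^{2\ell}$ when $d\le\sqrt n$.

The number of zeros in $\beta$ is binomial with parameters $n$ and $w$, and $w\ge p+w\eta/4$. The argument of Step 5 now applies to every $X$. □

### 7.4 Properties of the design

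We turn to Theorem 3. By passing to subsequences, we may assume $d/n\to\rho$. Theorem 1 covers $\rho=0$, so let $\rho>0$. Write
$$
M=XX^T/n,\qquad \operatorname{tr}_n=n^{-1}\operatorname{tr},\qquad W_l=M^l-(\operatorname{tr}_nM^l)I\quad(l\ge1).
$$
A *reduced word* is a product $W_{l_0}D_1W_{l_1}\cdots D_mW_{l_m}$ with $m\ge0$, where the $D_j$ are diagonal matrices with trace zero and norm at most one.

**Lemma 1.** *Under the conditions of Theorem 3, with $c_0$ small enough, there are constants $c,C>0$ such that (D1) to (D3) hold with probability tending to one, and (D4) holds in probability.*

*(D1) $\|X\|\le2\sqrt n$.*

*(D2) For every $b$, at least $0.49n$ rows satisfy $|x_i^Tb|\ge c\|b\|$.*

*(D3) For every $b$ and every set $S$ with $|S|\le qn$,*
$$
n^{-1}\big(\|(Xb)_{S^c}\|_1-\|(Xb)_S\|_1\big)\ge(q^*-q)\|b\|-C\|b\|_\infty .
$$

*(D4) For fixed $l_0,\ldots,l_m$, $\ \sup_V n^{-1}\sum_i|V_{ii}|\to0$, where $V$ ranges over all reduced words with these indices.*

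**Proof.** Property (D1) follows from (F5).

For (D2), let $\|b\|=1$. If $\|b\|_\infty$ is below a small constant $a$, then (F4) gives $P(|x^Tb|<c)\le0.505$ for small $c$. Otherwise, conditioning on all entries but one bounds this probability by $\sup_uP(|X_{11}-u|<c/a)$. As $c\to0$, that bound tends to the largest atom, which is at most $1/2$. The VC bound for slabs and the bounded differences inequality give (D2) when $c_0$ is small.

For (D3), again let $\|b\|=1$, and put $f(z)=|z|-2(|z|-t^*)_+$. The left side is at least
$$
n^{-1}\sum_if(x_i^Tb)-2t^*q .
$$
The function $f$ is 1-Lipschitz and $Ef(Z)=2t^*q^*$. Hence $Ef(x^Tb)\ge2t^*q^*-C\|b\|_\infty$ by (F4).

By symmetrization and contraction, the supremum over unit $b$ of $Ef(x^Tb)-n^{-1}\sum_if(x_i^Tb)$ has mean at most $2\sqrt{d/n}$. By the Efron–Stein inequality, its variance is at most $Cn^{-2}(E\|X\|^2+n)$. This tends to zero, since $E\|X\|^2\le(E\|X^TX\|_F^2)^{1/2}=O(n^{3/2})$. Property (D3) follows for small $c_0$.

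For (D4), truncate and recenter the entries. By (F5), this changes $X/\sqrt n$ by an arbitrarily small amount in norm. We may therefore assume bounded entries with variance at most one. We may also replace $\operatorname{tr}_nM^l$ by its nonrandom limit. It suffices to show that $\operatorname{tr}_n(D_0V)\to0$ uniformly over $V$ and over diagonal $D_0$ with $\|D_0\|\le1$.

First fix any sequence of nonrandom matrices $D_0,\ldots,D_m$. Along subsequences they have a limiting joint distribution. The matrix $M$ is then asymptotically free from them, meaning that alternating products of centered factors have normalized trace tending to zero. For normal entries this follows from orthogonal invariance [8]. The limiting joint moments are the same for bounded entries, by [1, Theorem 5.4.5] applied to a Wigner matrix with $X$ as an off-diagonal block. Splitting $D_0$ into a scalar and a traceless part gives $\operatorname{tr}_n(D_0V)\to0$ in probability.

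To obtain uniformity, regard $\operatorname{tr}_n(D_0V)$ as a function of $A=X/\sqrt n$ on the convex set $\|A\|\le2$. In the Frobenius norm, its gradient is $O(n^{-1/2})$ and its Hessian is $O(n^{-1})$. Adding and subtracting $C\|A\|_F^2/n$ writes it as a difference of two convex $O(n^{-1/2})$-Lipschitz functions. Extend both to the whole space with the same properties.

As functions of $X$, they are $O(n^{-1})$-Lipschitz. By (F6), their difference lies within $u$ of a constant, except with probability $8e^{-cu^2n^2}$. By the previous convergence and (D1), that constant tends to zero for every sequence of diagonal matrices, hence uniformly. A union bound over a $u$-net of the diagonal matrices, which has $e^{O(n)}$ elements, completes the proof. □

From now on, fix a sequence of designs that satisfies (D1) to (D4).

### 7.5 Estimating the outcome of a noise-free iteration

**Lemma 2.** *Fix an integer $T$ and Lipschitz functions $\psi,U:\mathbb R\to\mathbb R$. For $\mu,c^0,\ldots,c^{T-1}\in\mathbb R^n$, define*
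$$
z^0=\mu,\qquad z^{t+1}=z^t-M\psi(z^t)+c^t, \tag{19}
$$
*where $\psi$ acts coordinatewise. There is an integer $N$, depending only on $T$, with the following property for every fixed $v_0>0$. Given $v_0$, the vectors $c^t$, and $N$ independent draws from the normal distribution with mean $\mu$ and covariance $v_0I$, one can estimate $n^{-1}\sum_iU(z_i^T)$ to within $1/10$. The failure probability is at most $e^{-\sqrt n}$ for large $n$, uniformly in $\mu$ and the $c^t$.*

It is essential that $N$ does not depend on $v_0$, because the draws will be made by splitting one observation. The subtraction of an average derivative in Step 3 below is the device of orthogonal approximate message passing [18].

**Proof.** All constants and $o(\cdot)$ terms are uniform in $\mu$ and the $c^t$. They may depend on $T,\psi,U,v_0$.

Let $\widehat h\in\mathbb R^n$ be a known smooth function of a fixed number of draws. Regard it as a function of the underlying standard normal vector $g$, with Jacobian $J(g)$. Call it a *sampler* for $h\in\mathbb R^n$ if the following two conditions hold.

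- **(S1)** $\|J\|\le C$ everywhere, and $\|E\widehat h-h\|^2=o(n)$.
- **(S2)** Uniformly in $\varrho\in[0,1]$, we have $J(g)J(g_\varrho)^T=\gamma(\varrho)I+\Sigma+\Xi$. Here $\gamma(\varrho)$ is bounded and nonrandom, and $E\|\Xi\|=o(1)$. The matrix $\Sigma$ is a combination, with bounded coefficients, of a fixed number of reduced words with fixed indices. The coefficients and the diagonal factors may be random.

A single draw $\widehat\mu$ is a sampler for $\mu$. Since $W_l^2$ is a combination of $W_{2l}$, $W_l$ and $I$, the vector $W_l\widehat\mu$ is a sampler for $W_l\mu$.

Some scalars below are calibrated on fresh draws. Each is an $O(n^{-1/2})$-Lipschitz function of normal variables, or the square of such a function with bounded mean. Each is therefore within $n^{-1/5}$ of its mean, except with probability $Ce^{-cn^{3/5}}$. We condition on calibration outcomes with this accuracy and treat them as known constants.

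**Step 1: samplers have nearly normal coordinates.** Let $v=n^{-1}\sum_i\operatorname{var}\widehat h_i$ and $\xi_i=\widehat h_i-E\widehat h_i$. For $F$ with bounded first and second derivatives, (F3) gives
$$
E[\xi_iF'(\xi_i)]=\int_0^1E\big[F''(\xi_i(g))\,(J(g)J(g_\varrho)^T)_{ii}\big]\,d\varrho .
$$
By (S2) and (D4), the diagonal entries differ from $\gamma(\varrho)$ by $o(1)$ in absolute mean, on average over $i$. Applying (F3) to the variances gives $v=\int_0^1\gamma+o(1)$. Therefore
$$
|E\xi_iF'(\xi_i)-vEF''(\xi_i)|\le\|F''\|_\infty\,\epsilon_i,
$$
where the $\epsilon_i$ are bounded, do not depend on $F$, and have average $o(1)$.

Apply this bound to the derivative in $u\in[0,1]$ of
$$
EF\big(E\widehat h_i+\sqrt u\,\xi_i+\sqrt{(1-u)v}\,Z\big),
$$
and then use (S1). The result is
$$
|EF(\widehat h_i)-EF(h_i+\sqrt vZ)|\le(\|F'\|_\infty+\|F''\|_\infty)\,\epsilon_i',\qquad \sum_i\epsilon_i'^2=o(n). \tag{20}
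$$
We calibrate $v$ by $\widehat v=\|\widehat h-\widehat h'\|^2/(2n)$, using two independent evaluations.

**Step 2: deconvolution.** Suppose that the vectors in a list $h^0,\ldots,h^m$ have samplers, and put $H_i=(h^0_i,\ldots,h^m_i)$. Call a vector *represented* by the list if its coordinates are $f_i(H_i)$, for known, uniformly Lipschitz functions $f_i$.

Fix $\eta>0$. Choose an even Schwartz kernel $k$ on $\mathbb R^{m+1}$, with integral one and compactly supported Fourier transform, so narrow that $\tilde f_i=f_i*k$ satisfies $\|\tilde f_i-f_i\|_\infty\le\eta$.

Multiply the Fourier transform of $k$ by $\exp(\sum_j\widehat v_j\omega_j^2/2)$, and let $F_i$ be the convolution of $f_i$ with the resulting Schwartz kernel. The first and second derivatives of the $F_i$ are uniformly bounded. Convolving $F_i$ with $N(0,\operatorname{diag}(\widehat v_j))$ returns $\tilde f_i$.

Evaluate the $m+1$ samplers on disjoint sets of draws, giving vectors $\widehat H_i$. Applying (20) to one argument at a time shows that
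$$
\sum_i\big(EF_i(\widehat H_i)-\tilde f_i(H_i)\big)^2=o(n). \tag{21}
$$

**Step 3: new samplers.** Calibrate $a_j=n^{-1}\sum_i\partial_jF_i(\widehat H_i)$ on fresh draws, and put
$$
u=\tilde f(H)-\sum_ja_jh^j,\qquad \widehat u=F(\widehat H)-\sum_ja_j\widehat h^j .
$$
We claim that $W_l\widehat u$ is a sampler for $W_lu$, for every fixed $l$. Condition (S1) follows from (21) and the bounds on the derivatives.

For (S2), let $D_j=\operatorname{diag}(\partial_jF_i(\widehat H_i)-a_j)$, and let a prime denote evaluation at $g_\varrho$. Because the samplers use disjoint draws,
$$
JJ'^T=\sum_jW_lD_jJ_jJ_j'^TD_j'W_l=\sum_jW_lD_j(\gamma_jI+\Sigma_j+\Xi_j)D_j'W_l .
$$
The terms with $\Xi_j$ have expected norm $o(1)$.

By concentration and the choice of $a_j$, both $\operatorname{tr}_nD_j$ and $\operatorname{tr}_nD_j'$ are $o(1)$ in absolute mean. Up to expected norm $o(1)$, the terms with $\Sigma_j$ are therefore combinations of reduced words.

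In the terms with $\gamma_jI$, split $D_jD_j'$ into a traceless part and $\operatorname{tr}_n(D_jD_j')I$. The traceless part gives a bounded multiple of a reduced word. The scalar is an $O(n^{-1/2})$-Lipschitz function of normal variables, so it may be replaced by its mean. What remains is a nonrandom multiple of $W_l^2$, which has the required form. This proves the claim.

**Step 4: the iteration.** Call a vector a *seed* if it is represented by the current list and its product with every $W_l$ has a sampler. Start with the list that contains only $\mu$, which is a seed. All later members of the list will have the form $W_lu'$ for a seed $u'$.

For a seed $u'$,
$$
Mu'=W_1u'+(\operatorname{tr}_nM)u',
$$
and $MW_lu'$ is a known linear combination of $W_{l+1}u'$, $W_1u'$ and $u'$. Multiplying a seed or a member of the list by $M$ thus gives a vector represented by a finitely enlarged list of the same form.

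Put $\tilde z^0=\mu$, and suppose that $\tilde z^t$ is represented. Apply Steps 2 and 3 to the represented vector $\psi(\tilde z^t)$. The resulting $u$ is a seed, and
$$
M\tilde f(H)=Mu+\sum_ja_jMh^j .
$$
Hence $\tilde z^{t+1}=\tilde z^t-M\tilde f(H)+c^t$ is represented by an enlarged list.

At each step $\|\tilde f(H)-\psi(\tilde z^t)\|\le\eta\sqrt n$. Comparison with (19) gives $\|\tilde z^T-z^T\|\le C'\eta\sqrt n$, where $C'$ depends only on $T$ and $\psi$.

Finally, apply Step 2 to $U(\tilde z^T)$ and return $n^{-1}\sum_iF_i(\widehat H_i)$. For small $\eta$, (21) and concentration give the stated accuracy. The lengths of the lists, and therefore the total number of draws, depend only on $T$. □

### 7.6 Proof of Theorem 3

Fix $\eta>0$. We construct an estimator whose error is at most $\eta$ with probability tending to one, uniformly over the parameter space. This gives $\limsup R(X,q)\le\eta$, which suffices.

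The estimator tests candidate variances $v$. Only the behavior of the test for $v\le\sigma^2$ will matter. The constants $a,\lambda,T,N$ below are chosen in this order.

**Splitting the data.** For $v\le\sigma^2$, write $\varepsilon=e+\sqrt v\,g$, where $e\sim N(0,(\sigma^2-v)I)$ is independent of $g$.

An observation $Y'\sim N(\mu',v'I)$ can be turned into $N$ independent observations with the same mean and variance $Nv'$, as in [20]. For this, add $\sqrt{Nv'}(\omega_j-\bar\omega)$, with auxiliary standard normal vectors $\omega_1,\ldots,\omega_N$.

First split $Y$ in two, using $v'=v$. Given $e$, the two copies are independent, with mean $Xb+\beta+e$ and variance $2v$.

On the first copy, compute the least squares estimator $(\tilde b,\tilde\beta)$ subject to $\|\tilde\beta\|_0\le qn$. With probability tending to one,
$$
\|X(\tilde b-b)+\tilde\beta-\beta\|\le5\sqrt n .
$$
Since $2q<0.48$, (D2) gives $\|\tilde b-b\|\le R_0$ for a constant $R_0$.

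Subtract $X\tilde b$ from the second copy and split it into the $N$ draws needed in Lemma 2. Given $e$ and the first copy, these draws have variance $v_0=2Nv$ and mean
$$
\mu=X\theta^0+\beta+e,\qquad \|\theta^0\|\le R_0 .
$$

**The test.** Put
$$
U(z)=\min(1,|z|/a),\qquad \psi(z)=\tfrac14\max(-\lambda,\min(z,\lambda)),
$$
and let $T=\lceil4R_0^2/\lambda^2\rceil$ and $R_1=R_0+T\lambda$. Let $\mathcal N$ be a $(\lambda/T)$-net of the vectors in $\mathbb R^d$ with norm at most $R_1$ and at most $R_1^2/\lambda^2$ nonzero entries. It can be chosen with $n^{O(1)}$ elements.

For every sequence $(s^0,\ldots,s^{T-1})\in\mathcal N^T$, apply Lemma 2 with $c^t=Xs^t$. Accept $v$ if at least one of the estimates is at most $3/8$. By a union bound, all the estimates are accurate to within $1/10$ with probability tending to one.

**Candidates $v\le\sigma^2-\eta$ are rejected.** Every iterate of (19) has the form $z=X\theta+\beta+e$. Suppose that $n^{-1}\sum_iU(z_i)<1/2$. Then there is a set $I$ of $\lceil n/2\rceil$ indices on which $|z_i|<a$. The vector $(\beta+e)_I$ is thus within $a\sqrt n$ of the column space of the submatrix of $X$ with rows in $I$.

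For small $c_0$, that space has codimension at least $n/4$. The coordinates of $e$ have variance at least $\eta$. For small $a$, the probability that such a set exists is therefore at most
$$
2^n(Ca/\sqrt\eta)^{n/4}.
$$
Fix $a$ so small that this tends to zero. With probability tending to one, all estimates are then at least $0.4$, and $v$ is rejected.

**Candidates with $0\le\sigma^2-v\le\lambda^2$ are accepted.** Now $\|e\|\le2\lambda\sqrt n$ with probability tending to one. Let $H_\lambda(z)=z^2/(2\lambda)$ for $|z|\le\lambda$ and $H_\lambda(z)=|z|-\lambda/2$ otherwise. Put
$$
\mathcal L(\theta)=n^{-1}\sum_iH_\lambda\big((X\theta+\beta+e)_i\big).
$$
By (D1), this convex function has a $(4/\lambda)$-Lipschitz gradient.

Run projected gradient descent from $\theta^0$ with step $\lambda/4$, projecting onto the cube $\|\theta\|_\infty\le\lambda$. The steps have the form
$$
\theta^{t+1}=\theta^t-X^T\psi(z^t)/n+s^t,\qquad z^t=X\theta^t+\beta+e,
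$$
where $s^t$ is the correction made by the projection. This is (19) with $c^t=Xs^t$.

Each gradient step has length at most $\lambda/2$, and projection does not increase the norm. All points before projection thus have norm at most $R_1$. Only coordinates larger than $\lambda$ in absolute value are corrected, so every $s^t$ belongs to the set covered by $\mathcal N$.

The standard bound for projected gradient descent [2, Lemma 2.3 and proof of Theorem 3.1], with comparison point zero, gives
$$
\mathcal L(\theta^T)\le\mathcal L(0)+\frac{2R_0^2}{\lambda T}\le\mathcal L(0)+\frac\lambda2 .
$$
Since $|z|-\lambda/2\le H_\lambda(z)\le|z|$, it follows that
$$
n^{-1}\big(\|X\theta^T+\beta\|_1-\|\beta\|_1\big)\le\lambda+2\|e\|_1/n\le5\lambda .
$$
Apply (D3) with $S$ the support of $\beta$, using $\|\theta^T\|_\infty\le\lambda$. This gives $\|\theta^T\|\le C\lambda$, with $C$ independent of $\lambda$.

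The gradient step is nonexpansive. Replacing each $s^t$ by a nearest point of $\mathcal N$ therefore changes $\theta^T$ by at most $\lambda$. For one of the sequences tested, we thus have $\|z^T-\beta\|\le C\lambda\sqrt n$, and so
$$
n^{-1}\sum_iU(z_i^T)\le q+C\lambda/a .
$$
Fix $\lambda\le\sqrt\eta$ so small that the right side is at most $1/4$. The corresponding estimate is at most $0.35$, and $v$ is accepted.

**The estimator.** Take the grid in $[1,2]$ that starts at $1$ and has spacing $\lambda^2$. Let $\widehat\sigma^2$ be the smallest accepted grid point, or $2$ if there is none. The grid has a fixed size. With probability tending to one, uniformly in $b$, $\beta$ and $\sigma^2$,
$$
\sigma^2-\eta\le\widehat\sigma^2\le\sigma^2 .
$$
This proves Theorem 3. □
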